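# Last-Iterate Convergence of Stochastic Gradient Descent for Linear Prediction by Induction on the First Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2004) bounded the expected risk of stochastic gradient descent (SGD) for linear prediction, first for the averaged predictor and then for the last iterate. We give a simpler proof of the last-iterate theorem, under the same assumptions and with smaller constants. Once the bound is stated for every starting point, it is its own induction hypothesis, and the induction step is one inequality used twice. The proof needs no averaged bound, suffix averages, auxiliary comparator sequence or property of Moreau envelopes. The same induction handles general losses and learning rates, giving one statement that contains both of Zhang's risk bounds.

## 1. Introduction

A linear predictor with weight vector $w$ estimates an output $Y$ by $w^TX$. Given a loss $\phi(p,y)$ that is convex in $p$, its risk under a distribution $D$ is

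$$Q(w)=E_{X,Y}\,\phi(w^TX,Y). \tag{1}$$

SGD reduces this risk by taking one gradient step per sample. One would like to know how good the weight vector is after a prescribed number of steps, by a bound that does not involve the dimension.

Zhang (2004) answered this question in two stages. His Theorem 5.2 treats a weighted average of the iterates. His Theorem 5.3, which is deduced from it, treats the last iterate. We take the latter as the main theorem, since it completes the analysis of the unregularized problem and is the part that requires more than summing a one-step inequality. We prove both in full. For the averaged bound we use the usual short summation and claim no simplification.

The last-iterate argument has been reworked several times: through suffix averages (Shamir & Zhang, 2013; Lin et al., 2016; Orabona, 2020), through auxiliary sequences (Zamani & Glineur, 2023; Defazio et al., 2023; Liu & Zhou, 2024), and recently through Moreau envelopes (Grimmer & Shen, 2026; Condat & Richtárik, 2026). Each approach introduces an intermediate object and establishes its properties.

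We show that this can be avoided. Apply the theorem to the run that starts after the first update. The result is the desired bound, except for one term involving the risk of the starting point. Choosing the starting point as comparator in that very inequality disposes of the term. Section 4.2 gives the proof and Section 4.3 compares it with earlier ones.

## 2. The Stochastic Gradient Method and Its Assumptions

Let $S$ be a symmetric positive definite matrix and write $\|w\|_S^2=w^TSw$. Let $\phi_1'(p,y)$ denote a subgradient of $\phi$ in $p$. We study the unregularized method from an arbitrary deterministic starting point $u$. Zhang's statements have $u=0$.

**Algorithm 2.1** *(SGD started at $u$).* Set $\hat w_0=u$. For $t=1,2,\ldots$, draw a fresh sample $(X_t,Y_t)$ from $D$ and set

$$\hat w_t=\hat w_{t-1}-\eta_tS^{-1}\phi_1'(\hat w_{t-1}^TX_t,Y_t)X_t .$$

Our statements hold for every measurable rule for choosing subgradients that does not look at future samples. Conditionally on the first step, the rest of a run is again a run of Algorithm 2.1, started at $\hat w_1$ with rates $\eta_2,\eta_3,\ldots$.

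The following conditions are those of Zhang (2004).

**Assumption 2.1** *There are constants $A,B,M\ge0$ such that $\phi_1'(p,y)^2\le A\phi(p,y)+B$ and $\|X\|_{S^{-1}}\le M$. The learning rates are deterministic and satisfy $\eta_t>0$ and $AM^2\eta_t<2$.*

The logistic, hinge and Huber losses allow $A=0$, and least squares allows $A=4$, $B=0$. So that (1) is meaningful, we take the loss to be integrable for at least one weight vector $w^\circ$. The risk need not have a minimizer. We write

$$\rho_t=\eta_t-\tfrac12AM^2\eta_t^2>0 .$$

## 3. A One-step Inequality

We need the standard estimate for a single update. Fix $w$ and let $g=\phi_1'(u^TX_1,Y_1)X_1$. Expanding the square, then using convexity and Assumption 2.1, gives

$$
\begin{aligned}
\tfrac12\|\hat w_1-w\|_S^2
&=\tfrac12\|u-w\|_S^2+\eta_1g^T(w-u)+\tfrac12\eta_1^2\|g\|_{S^{-1}}^2\\
&\le\tfrac12\|u-w\|_S^2+\eta_1\phi(w^TX_1,Y_1)-\rho_1\phi(u^TX_1,Y_1)+\tfrac12\eta_1^2BM^2 .
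\end{aligned}\tag{2}
$$

Taking expectations, we have for all $u$ and $w$

$$\tfrac12E\|\hat w_1-w\|_S^2\le\tfrac12\|u-w\|_S^2+\eta_1Q(w)-\rho_1Q(u)+\tfrac12\eta_1^2BM^2 . \tag{3}$$

All expectations in this paper are finite. Indeed, the last line of (2) is non-negative. Applying this fact to the pairs $(u,w^\circ)$ and $(w^\circ,u)$ shows that the loss is integrable at every $u$, with $|Q(u)|=O(1+\|u\|_S^2)$. By (3), each update then preserves square integrability of the weight vector.

## 4. Convergence Analysis

### 4.1. Convergence of the Averaged Predictor

Put $r_T=\sum_{t=1}^T\rho_t$, $\sigma_T^2=\sum_{t=1}^T\eta_t^2$ and $\hat v_T=r_T^{-1}\sum_{t=1}^T\rho_t\hat w_{t-1}$. With $u=0$, the next statement is Zhang's Theorem 5.2. It is not used in Section 4.2.

**Theorem 4.1** *Under Assumption 2.1, for all $T\ge1$, $u$ and $w$,*

$$
E\,Q(\hat v_T)\le\sum_{t=1}^T\frac{\rho_t}{r_T}E\,Q(\hat w_{t-1})
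\le\Big(1+\frac{\sigma_T^2AM^2}{2r_T}\Big)Q(w)+\frac{\|u-w\|_S^2+\sigma_T^2BM^2}{2r_T}.
$$

*Proof.* The first inequality is convexity of $Q$. For the second, apply (3) to each step conditionally on the past, take expectations and add. The distances telescope, the final one is non-negative, and $\sum_{t=1}^T\eta_t=r_T+\sigma_T^2AM^2/2$. □

### 4.2. Convergence of the Last Iterate

Let $H_T=\sum_{j=1}^T1/j$, with $H_0=0$.

**Theorem 4.2** *Suppose that Assumption 2.1 holds with $A=0$ and $\eta_t=\eta$, and let $c=\eta BM^2/2$. Then for all $T\ge0$, $u$ and $w$,*

$$E\,Q(\hat w_T)\le Q(w)+\frac{\|u-w\|_S^2}{2\eta(T+1)}+c\,(1+H_T).$$

*Proof.* We use induction on $T$. The case $T=0$ follows from (3), whose left side is non-negative.

Let $T\ge1$ and put $F=E\,Q(\hat w_T)-c(1+H_T)$, a number that does not depend on $w$. Apply the induction hypothesis to the $T-1$ steps that start at $\hat w_1$, average over the first step, and use (3). For every $w$, this gives

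$$
T\big(F-Q(w)\big)\;\le\;\frac{E\|\hat w_1-w\|_S^2}{2\eta}-c\;\le\;\frac{\|u-w\|_S^2}{2\eta}-\big(Q(u)-Q(w)\big). \tag{4}
$$

At $w=u$, (4) says that $F\le Q(u)$. We may therefore replace $Q(u)$ by $F$ in (4), obtaining $(T+1)(F-Q(w))\le\|u-w\|_S^2/(2\eta)$. □

Now take $u=0$ and $T\ge1$. Since $H_T\le1+\ln T$,

$$E\,Q(\hat w_T)\le\inf_w\Big[Q(w)+\frac{\|w\|_S^2}{2\eta(T+1)}\Big]+\eta\Big(1+\frac12\ln T\Big)BM^2 .$$

Zhang's Theorem 5.3 has $T$ in place of $T+1$ in the denominator, and $\frac32+\ln(T+1)$ in place of $1+\frac12\ln T$. It therefore follows at full strength.

### 4.3. Relation to Earlier Proofs

The shortest earlier proof that we know for this setting uses suffix averages. It originates in Zhang (2004) and was developed by Shamir and Zhang (2013), Lin et al. (2016) and Orabona (2020). A compact recent version is in Beretta et al. (2026, Appendix B.2). After the one-step inequality, it has four stages:

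1. Sum that inequality over the whole run to bound the average risk.
2. Sum it again over every suffix, with the random first iterate of the suffix as comparator.
3. Convert these sums into bounds on the differences of consecutive suffix averages.
4. Add the differences and combine the result with the first stage.

That argument yields the same constants as Theorem 4.2, so our contribution is the proof and not the bound. Using an iterate as comparator is also Zhang's idea, and it survives here as the choice $w=u$. The saving comes from keeping $w$ free in the induction hypothesis. The single inequality (4) then compares the last iterate both with $w$ and with the starting point, so no sums of risks are ever formed.

Zamani and Glineur (2023) track the distance to a recursively defined convex combination of $w$ and the past iterates. They sum weighted inequalities and choose the weights so that all intermediate risks cancel. Liu and Zhou (2024) extend this method to stochastic problems, and Defazio et al. (2023) give a related reduction to the regret of an auxiliary sequence. Our proof has no such sequence and no weights to find.

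The closest work in spirit uses the Moreau envelope $\inf_w[Q(w)+\|u-w\|_S^2/(2\tau)]$, which Davis and Drusvyatskiy (2019) introduced as a potential for subgradient methods. Grimmer and Shen (2026) analyze smooth SGD by induction and interpret their hypothesis through this envelope. Condat and Richtárik (2026) take the envelope as their potential, with $\tau$ equal to twice the sum of the remaining learning rates, and control the noise through its curvature. Ou et al. (2026) use a varying envelope to obtain almost sure rates.

Minimizing the bound of Theorem 4.2 over $w$ also produces an envelope, so our induction can be read as a potential argument of this family. However, it uses no proximal point and no gradient or curvature of the envelope. After (3), it does not even use convexity.

If one does use convexity again, the same induction gives the constants of Zamani and Glineur (2023). The substitution in the next proof is one step of their comparator recursion.

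**Theorem 4.3** *Let $b_0=1$ and $b_{T+1}=(b_T+1)^2/b_T$. Under the conditions of Theorem 4.2,*

$$E\,Q(\hat w_T)\le Q(w)+\frac{\|u-w\|_S^2}{2\eta b_T}+c\,(b_T-2T).$$

*Proof.* The case $T=0$ is unchanged. For $T\ge1$, put $b=b_{T-1}$ and $F=E\,Q(\hat w_T)-c(b_T-2T)$. Since $b_T=b+2+1/b$, the derivation of (4) gives, for every $z$,

$$bF+Q(u)\le(b+1)Q(z)+\frac{\|u-z\|_S^2}{2\eta}.$$

Take $z=(u+bw)/(b+1)$. Then $(b+1)Q(z)\le Q(u)+bQ(w)$ and $\|u-z\|_S^2=(b/b_T)\|u-w\|_S^2$. Cancel $Q(u)$ and divide by $b$. □

The quantity $b_T-2T$ grows logarithmically. Zamani and Glineur (2023, Example 3.5) attain this bound with a deterministic convex Lipschitz problem, so (3) and convexity alone cannot remove the logarithm. Cesari and Colomboni (2026) use the convexity of the individual sample losses to replace it by a factor depending on the dimension.

## 5. Convergence for General Losses and Learning Rates

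Zhang stated his last-iterate bound only for $A=0$ and a constant learning rate. The induction needs neither restriction. It also allows us to discard any number $m$ of initial iterates and average the rest.

Fix $0\le m<N$. Let $a_t=\sum_{j=t}^N\eta_j$ and $r=\sum_{t=m+1}^N\rho_t$, and define

$$
K=\frac{a_{m+1}}{r}\prod_{t=1}^m\Big(1+\frac{AM^2\eta_t^2}{2a_{t+1}}\Big),
\qquad
\epsilon=\frac{BM^2}{2}\sum_{t=1}^N\frac{\eta_t^2}{a_{\min(t,m)+1}} .
$$

**Theorem 5.1** *Under Assumption 2.1, for all $u$ and $w$,*

$$\sum_{t=m+1}^N\frac{\rho_t}{r}E\,Q(\hat w_{t-1})\le K\Big[Q(w)+\frac{\|u-w\|_S^2}{2a_1}+\epsilon\Big].$$

*Proof.* We use induction on $m$, for all horizons and learning rates at once. The case $m=0$ is Theorem 4.1.

Let $m\ge1$. Denote the left side by $V$, and put $F=V/K-\epsilon$ and $k=(a_1-\rho_1)/a_2$. Note that $k\ge1$ is the first factor of the product in $K$. The run that starts at $\hat w_1$, with $m-1$ discarded iterates, has constants $K/k$ and $\epsilon-BM^2\eta_1^2/(2a_2)$. The induction hypothesis and (3) give

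$$a_2\,(kV/K-\epsilon)+\rho_1Q(u)\le a_1Q(w)+\tfrac12\|u-w\|_S^2 .$$

Since $k\epsilon\ge\epsilon$, it follows that for every $w$

$$(a_1-\rho_1)F+\rho_1Q(u)\le a_1Q(w)+\tfrac12\|u-w\|_S^2 . \tag{5}$$

At $w=u$, (5) says that $F\le Q(u)$. Replace $Q(u)$ by $F$ in (5) and divide by $a_1$. □

The choice $m=T$, $N=T+1$ bounds the last iterate. Here $\eta_{T+1}$ is a free parameter, since it does not affect $\hat w_T$. With a constant rate and $\kappa=\eta AM^2/2<1$, we have $K=(1-\kappa)^{-1}\prod_{j=1}^T(1+\kappa/j)$ and

$$E\,Q(\hat w_T)\le K\Big[Q(w)+\frac{\|u-w\|_S^2}{2\eta(T+1)}+\frac{\eta BM^2}{2}(1+H_T)\Big].$$

For $A=0$ this is Theorem 4.2. In general $1\le K\le e^{\kappa H_T}/(1-\kappa)$, so $K\to1$ whenever $\eta(1+H_T)\to0$. This covers least squares. A comparable factor appears in the analysis of smooth losses by Garrigos et al. (2025).

## 6. Conclusion

Zhang's last-iterate theorem follows from the expansion of one square and an induction on the first step. The induction closes because its hypothesis holds for every comparator, including the starting point. A different comparator gives the constants of Zamani and Glineur, and the same reasoning extends the theorem to all losses and learning rates allowed in Zhang's averaged bound.
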